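# Accelerating Gradient Boosting Machines Equalizes Their Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting resists overfitting on separable data, and this is usually credited to the large $\ell_1$ margin that it finds. We ask whether the Accelerated Gradient Boosting Machine (AGBM) of Lu, Karimireddy, Ponomareva and Mirrokni keeps this property, and show that it does not. Consider the logistic loss, any weak learners with positive minimal cosine angle, any step-size $\eta$ and any momentum parameter $\gamma$. After $m$ iterations, *every* training example has margin $\log(\eta\gamma m^2/4)+O(\log m/m)$. The rescaled ensemble therefore interpolates the labels, and its $\ell_1$ weight is asymptotically less than twice that of the lightest interpolant. We give two noiseless problems on which ordinary gradient boosting reaches zero test error. On the first, the test error of AGBM is eventually at least $1/10$. On the second, it approaches that of random guessing.

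## 1 Introduction

The Gradient Boosting Machine (GBM) of Friedman (2001) builds an ensemble by repeatedly fitting a weak learner to the negative gradient of the loss. Lu et al. (2020) added Nesterov's momentum to this scheme. To keep fitting errors from building up in the momentum term, their algorithm, AGBM, fits a second learner to a *corrected* pseudo-residual. This improves the guarantee on the training loss from $O(1/m)$ to $O(1/m^2)$.

In their experiments AGBM overfits sooner than GBM, which they attribute to its faster progress on the training loss. That explanation suggests that the two methods head for the same classifier at different speeds. We ask whether this is so: **which classifier does AGBM learn?**

Our main contribution is an answer for the logistic loss. The corrected residual eventually makes AGBM fit the $\pm1$ labels as regression targets, up to a growing scale.

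- All training margins become equal, and the training loss is asymptotic to $4n/(\eta\gamma m^2)$. This needs no restriction on $\eta$ or $\gamma$ (Theorem 4.1).
- The ensemble solves minimum-$\ell_1$ interpolation of the labels to within a factor smaller than 2 (Theorem 4.2).
- For small $\eta$, the margins are nearly equal at every iteration (Theorem 4.3). For small $\gamma$, AGBM first comes close to the maximum margin and equalizes later (Theorem 4.4).
- AGBM overfits noiseless problems that GBM solves exactly (Theorems 5.1 and 5.2).

**Related Literature.**

**Margins in Boosting:** Schapire et al. (1998) bounded the test error of an ensemble in terms of its normalized margin. AdaBoost can miss the maximum margin (Rudin et al., 2004), but it attains at least half of it (Rätsch and Warmuth, 2005). With shrinkage, boosting approaches the maximum, including for the logistic loss (Zhang and Yu, 2005; Telgarsky, 2013). We show that AGBM can retain an arbitrarily small fraction of it. A smaller margin need not mean a larger test error (Grønlund et al., 2020), so we also bound the test error directly.

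**Momentum on Separable Data:** Momentum is known to preserve the maximum-margin bias of gradient descent (Wang et al., 2022) and of steepest descent (Li et al., 2026), and it can speed up margin maximization (Ji et al., 2021). Wu et al. (2023) proved that gradient descent minimizes the separable logistic loss with any constant step-size. These works do not involve error correction.

**Error Feedback:** The closest idea to ours is due to Karimireddy et al. (2019). They showed that error feedback keeps a compressed method near the span of the true gradients, so that it recovers the minimum-norm solution in least squares. We use the same principle, together with the error-free sequence $\hat h$ from the proof of Lu et al. (2020). In boosting the principle has the opposite effect, because the compression (fitting a weak learner) is what regularizes.

**Interpolating the Labels:** Minimum-$\ell_1$ interpolation is known as basis pursuit (Chen et al., 1998). Su et al. (2026) study its risk in connection with least-squares boosting. Euclidean margin maximization can coincide with label interpolation for very high-dimensional data (Muthukumar et al., 2021). Here, interpolation is forced by the algorithm.

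## 2 Accelerated Gradient Boosting Machine

We are given examples $(x_i,y_i)$, $i=1,\dots,n$, with $y_i\in\{\pm1\}$. The training loss is
$$L(f)=\sum_{i=1}^n\log\big(1+e^{-y_if(x_i)}\big).$$
Put $s(t)=1/(1+e^t)$. The pseudo-residual of $f$ is the vector with entries $y_i\,s(y_if(x_i))$.

Inside norms and inner products, a function stands for its vector of training predictions. We use $\langle u,v\rangle=\frac1n\sum_iu_iv_i$ and $\|u\|^2=\langle u,u\rangle$, so that $\|y\|=1$.

Let $\mathcal B$ be the class of weak learners. A *best fit* to $w\in\mathbb R^n$ is a minimizer of $\|w-b\|$ over $b\in\mathcal B$, with ties broken arbitrarily. GBM with step-size $\eta$ starts from zero and repeatedly adds $\eta$ times a best fit to the pseudo-residual. AGBM is the following method.

> **Algorithm 1: AGBM (Lu et al., 2020)**
>
> **Initialization.** $f^0=h^0=0$ and $\theta_m=2/(m+2)$. For $m=0,1,\dots$:
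>
> 1. Set $g^m=(1-\theta_m)f^m+\theta_mh^m$, and let $r^m$ be its pseudo-residual.
> 2. Let $b_1^m$ be a best fit to $r^m$, and set $f^{m+1}=g^m+\eta b_1^m$.
> 3. Set $c^m=r^m+\frac{m+1}{m+2}(c^{m-1}-b_2^{m-1})$, with $c^0=r^0$.
> 4. Let $b_2^m$ be a best fit to $c^m$, and set $h^{m+1}=h^m+(\eta\gamma/\theta_m)\,b_2^m$.

We abbreviate $\kappa=\eta\gamma$ and $\alpha_m=\kappa/\theta_m=\kappa(m+2)/2$.

### 2.1 Margins and Interpolants

The *weight* of an ensemble $f=\sum_k\beta_kb_k$ and its *normalized margin* are
$$W(f)=\sum_k|\beta_k|\,\|b_k\|,\qquad \operatorname{mar}(f)=\frac{\min_iy_if(x_i)}{W(f)}.$$
For $\pm1$-valued learners these are the usual $\ell_1$ norm and $\ell_1$ margin. Let $\|u\|_{\mathcal B}$ be the infimum of the weights of ensembles with training predictions $u$, and define
$$\frac1\rho=\min\{\|u\|_{\mathcal B}:\ y_iu_i\ge1\text{ for all }i\},\qquad \Lambda=\|y\|_{\mathcal B}.$$
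Thus $\rho$ is the maximum margin. The number $\Lambda\ge1/\rho\ge1$ is the value of the same problem with *equality* constraints.

We compute $W(f^m)$ from the representation that Algorithm 1 produces. Our statements remain true if repeated learners are merged.

## 3 The Effect of the Corrected Residual

### 3.1 First Attempt: Boosting with strong learners

Suppose that $\mathcal B$ fits every vector exactly. Then the examples do not interact. Each margin $y_if^m(x_i)$ follows the same scalar recursion from zero, so $f^m$ is a multiple of $y$ on the training set. This holds for both GBM and AGBM.

With weak learners, GBM departs from this behaviour. It discards whatever part of the pseudo-residual its learner fails to fit, and easy examples acquire larger margins than hard ones.

### 3.2 Main Setting: Boosting with weak learners

AGBM keeps the unfitted part. Define
$$\hat h^m=\sum_{j<m}\alpha_jr^j,\qquad e^m=\hat h^m-h^m .$$
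Since $\alpha_{m-1}/\alpha_m=(m+1)/(m+2)$, induction gives
$$\alpha_mc^m=e^m+\alpha_mr^m,\qquad e^{m+1}=\alpha_m(c^m-b_2^m).\tag{1}$$
So $h^m$ keeps chasing $\hat h^m$, however unsuited that vector is to the weak learners.

Fix an example $i$, which we omit from the notation. Put
$$z_m=y_i\hat h^m_i,\qquad \bar z_m=\sum_{j=0}^m\frac{2(j+1)}{(m+1)(m+2)}\,z_j,\qquad \varepsilon_m=y_ig^m(x_i)-\bar z_m .$$
Then
$$z_0=0,\qquad z_{m+1}=z_m+\alpha_m\,s(\bar z_m+\varepsilon_m).\tag{2}$$
The features, the labels and the weak learners enter (2) only through $\varepsilon_m$. Our task is to show that this perturbation dies out, and that (2) forgets its early effect.

## 4 Asymptotic Analysis of AGBM

### 4.1 Assumptions

**Assumption 4.1.** The class $\mathcal B$ is closed under multiplication by real numbers, best fits exist, and the minimal cosine angle (Lu and Mazumder, 2020) is positive:
$$\Theta=\min_{r\ne0}\ \max_{b\in\mathcal B}\ \cos(r,b)>0 .$$

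Positivity of $\Theta$ is also the hypothesis under which AGBM was shown to accelerate. By compactness, it is equivalent to the learners spanning $\mathbb R^n$. For example, stumps satisfy it whenever some feature takes $n$ distinct values.

Let $b$ be a best fit to $w$. Comparing $b$ with all multiples of each learner gives
$$\langle w,b\rangle=\|b\|^2,\qquad \langle w,u\rangle\le\|b\|\,\|u\|_{\mathcal B}\ \ \text{for all }u,\qquad \|w-b\|\le q\|w\|,\tag{3}$$
where $q=\sqrt{1-\Theta^2}$. We need nothing else about the learners.

### 4.2 Margin Guarantees

Assumption 4.1 is in force throughout.

**Theorem 4.1.** *For all $\eta,\gamma>0$ and every example $i$, as $m\to\infty$,*
$$y_if^m(x_i)=\log\frac{\eta\gamma m^2}{4}+O\Big(\frac{\log m}{m}\Big).$$
*Consequently,*
$$L(f^m)=\frac{4n}{\eta\gamma m^2}\Big(1+O\Big(\frac{\log m}{m}\Big)\Big).$$

*Proof Sketch.* The full proof is in Appendix A. The usual potential argument restricts $\eta$ and $\gamma$, so we rely instead on the fact that $z_m$ only increases.

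The perturbation is at most a constant times $\max_i z_m/m$. Conversely, perturbations of size $D$ allow only $z_m=O(m\sqrt{D+\log m})$. Together these bounds force $D=O(\sqrt{\log m})$. A perturbation of that size changes the logistic gradient by a factor $m^{o(1)}$, and a second pass then gives $\varepsilon_m\to0$. In logarithmic time, (2) is now a damped oscillator whose rest point corresponds to $\bar z_m=\log(\kappa m^2/4)$. ∎

**Remark 4.1.** The guarantee of Lu et al. (2020) requires $\eta\le4$ and $\gamma\le\Theta^4/(4+\Theta^2)$. It is stated relative to a minimizer of $L$, which does not exist here. Theorem 4.1 removes both restrictions and identifies the constant. Only the error term depends on the data and the learners. The leading term is the same for stumps and deep trees, and for true and random labels.

Many ensembles share the same training predictions. The next theorem, proved in Appendix B, shows that AGBM chooses a light one.

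**Theorem 4.2.** *For all $\eta,\gamma>0$, the ensemble $f^m/(2\log m)$ converges to $y$ on the training set, and*
$$\Lambda-o(1)\le\frac{W(f^m)}{2\log m}\le\Lambda+\sqrt{\Lambda^2-1}+o(1).$$
*In particular,*
$$\frac1{2\Lambda}<\liminf_{m\to\infty}\operatorname{mar}(f^m)\le\limsup_{m\to\infty}\operatorname{mar}(f^m)\le\frac1\Lambda .$$

The parameters do not affect these bounds, but they do affect the route to the limit. Let $a$ be the solution of
$$a''+\frac3t\,a'=s(a),\qquad a(0)=a'(0)=0 .$$
This is the equation of Su et al. (2016) for a single example.

**Theorem 4.3.** *For every $\lambda\in(0,1)$ there is $\delta>0$, depending only on $\lambda$, such that if*
$$\sqrt{n\eta\gamma}\,\big(\Theta^{-2}+\gamma^{-1}\big)\le\delta,\tag{4}$$
*then $|y_if^m(x_i)-a(\sqrt{\eta\gamma}\,m)|\le\lambda$ for all $i$ and all $m\ge0$.*

**Theorem 4.4.** *Fix the data and $\eta\in(0,4]$. Run AGBM for $M$ iterations with $0<\gamma\le M^{-3}$. Then $\operatorname{mar}(f^M)\to\rho$ as $M\to\infty$.*

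These are proved in Appendices C and D.

**Remark 4.2.** A small step-size is a standard way to regularize GBM. For AGBM with fixed $\gamma$, it confines the training predictions to a neighbourhood of the ray through $y$. A small $\gamma$ acts differently. The normalized margin rises nearly to $\rho$, and later ends up at most $1/\Lambda+o(1)$.

## 5 Out-of-sample Examples

In both examples the data are i.i.d. and the labels are noiseless. "With high probability" refers to the training sample as $n\to\infty$. Test loss means expected logistic loss.

### 5.1 Stumps with One Irrelevant Feature

Let $P_1,\dots,P_5$ be the cyclic shifts of $(1,1,1,-1,-1)$, and let
$$P_0=P_1+\dots+P_5=(1,1,1,1,1).$$
Independently draw a fair sign $y$, a uniform $t\in[0,1]$, and an index $J$. The index equals $0$ with probability $2/7$ and each of $1,\dots,5$ with probability $1/7$. The features are $x=(v,t)$ with $v=yP_J$, so the label is the majority of the five bits of $v$.

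The learners are regression stumps. As usual, thresholds lie midway between consecutive training values. Assumption 4.1 holds almost surely.

**Theorem 5.1.** *Here $\rho\ge1/5$, while $\Lambda\to\infty$ in probability. With high probability, all of the following hold.*

1. *GBM with any $\eta\in(0,4]$ never splits on $t$. Its test error is eventually zero and its test loss tends to zero.*
2. *For all $\eta,\gamma>0$, the test error of AGBM is eventually at least $1/10$, and its test loss tends to infinity.*
3. *Under (4) with $\lambda=1/10$, the test loss of AGBM is at least $1/20$ at every iteration. Its test error is at least $1/10$ for all $m\ge3/\sqrt{\eta\gamma}$.*

*Proof.* We prove parts 2 and 3 here and the rest in Appendix E.

Every ensemble has the form $f(v,t)=w\cdot v+G(t)$, where $G$ is constant on the nearest-neighbour cells of $t_1,\dots,t_n$. If $t$ lies in the cell of $t_i$, then
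$$f(v,t)=f(x_i)+w\cdot(v-v_i).$$
Call $(v,v_i)$ the *type* of this test point. The type $(v,v')$ has test probability $\pi(v)\pi_n(v')$. Here $\pi$ is the law of $v$, and $\pi_n(v')$ is the total length of the cells with $v_i=v'$.

Given the $t_i$, the variable $\pi_n(v')$ has mean $\pi(v')$ and variance at most the largest cell length. Hence $\pi_n\ge0.99\,\pi$ with high probability. We work on this event.

Suppose that all training margins of $f$ lie within $\lambda$ of some $A\ge0$. A test point of type $(v,v')$, with corresponding labels $y,y'$, then has margin at most $\mu(v,v')+\lambda$, where
$$\mu(v,v')=yy'A+y\,w\cdot(v-v').$$
For a sign $y$ and a permutation $(k_1,\dots,k_5)$ of $(1,\dots,5)$, consider the three types
$$(yP_{k_1},\,yP_0),\qquad(yP_{k_2},\,-yP_{k_3}),\qquad(yP_{k_4},\,-yP_{k_5}).$$
Their values of $\mu$ sum to $-A$, because the terms in $w$ cancel. So at least one of them is *bad*, meaning that $\mu\le-A/3$.

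Now let the permutation be uniformly random. The first type is uniform over 5 types of total $\pi\otimes\pi$-mass $10/196$. Each of the other two is uniform over 20 types of total mass $20/196$. If $p_1,p_2$ are the fractions of bad types in these two families, then $p_1+2p_2\ge1$. The bad types therefore have mass at least $10/196$ for each sign $y$. Since $0.99\cdot20/196>1/10$,
$$\Pr\big(yf(x)\le-A/3+\lambda\big)\ge1/10.\tag{5}$$

Part 2 follows from (5) and Theorem 4.1.

For part 3, apply (5) with $A=a(\sqrt\kappa\,m)\ge0$. The test loss is at least $\frac1{10}\log(1+e^{-1/10})>\frac1{20}$. Appendix C shows that $a(\tau)\ge s(a(\tau))\tau^2/8$. This forces $a(\tau)>3/10$ for $\tau\ge3$, and then $-A/3+\lambda<0$. ∎

### 5.2 Falling to Chance Level

Now let $x\in\mathbb R^n$. Its first coordinate is $y\chi$, where $y$ is a fair sign and $\chi$ is uniform on $\{1,2\}$. Its other coordinates are standard Gaussians, and all these variables are independent. The learners are the multiples of single coordinates. The design matrix is almost surely invertible, so Assumption 4.1 holds.

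**Theorem 5.2.** *With high probability, GBM with any $\eta>0$ has zero test error at every $m\ge1$. For all $\eta,\gamma>0$, the test error of AGBM converges as $m\to\infty$ to a common limit, and this limit tends to $1/2$ in probability as $n\to\infty$.*

The proof is in Appendix E. It uses the well-known instability of interpolation when there are as many features as examples (Hastie et al., 2022).

## 6 Additional Discussions

### 6.1 Momentum or Correction?

The vanilla accelerated method (Biau et al., 2019), in the form given by Lu et al. (2020), takes $b_2^m=b_1^m$ and so fits only pseudo-residuals. The inductions in Appendix E apply to it unchanged. With high probability it never uses an irrelevant feature in either example, and in Section 5.2 it has zero test error for all $m\ge1$. The failure in these examples is therefore caused by the corrected residual.

### 6.2 Early Stopping

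Theorem 4.4 supports the advice of Lu et al. (2020) to stop AGBM early, provided that $\gamma$ is small. Part 3 of Theorem 5.1 shows that early stopping is not always enough. For fixed $\gamma$ and small $\eta$, no iterate has small test loss, even if $\gamma$ lies in the range covered by their guarantee.

### 6.3 Limitations

Outside condition (4), we give no bound on when equalization sets in, so we do not claim that it accounts for any particular short run. We do not treat learners that fail to span $\mathbb R^n$. We also do not know whether the factor in Theorem 4.2 is best possible.

## 7 Conclusion

On the logistic loss, AGBM converges at the rate $1/m^2$ for every choice of its parameters, but it need not approach the classifier that ordinary boosting finds. It equalizes the training margins and produces an interpolant of the labels whose weight is within a factor 2 of the minimum. Even without label noise, this can turn a perfect classifier into one that is no better than guessing.

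## References

- Barron, A., Cohen, A., Dahmen, W., and DeVore, R. (2008). Approximation and learning by greedy algorithms. *Annals of Statistics*.
- Biau, G., Cadre, B., and Rouvière, L. (2019). Accelerated gradient boosting. *Machine Learning*.
- Chen, S., Donoho, D., and Saunders, M. (1998). Atomic decomposition by basis pursuit. *SIAM Journal on Scientific Computing*.
- Friedman, J. (2001). Greedy function approximation: a gradient boosting machine. *Annals of Statistics*.
- Grønlund, A., Kamma, L., and Larsen, K. G. (2020). Margins are insufficient for explaining gradient boosting. arXiv:2011.04998.
- Hastie, T., Montanari, A., Rosset, S., and Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*.
- Ji, Z., Srebro, N., and Telgarsky, M. (2021). Fast margin maximization via dual acceleration. *ICML*.
- Joseph, D. and Lundgren, T. (1973). Quasilinear Dirichlet problems driven by positive sources. *Archive for Rational Mechanics and Analysis*.
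- Karimireddy, S. P., Rebjock, Q., Stich, S., and Jaggi, M. (2019). Error feedback fixes SignSGD and other gradient compression schemes. *ICML*.
- Li, J., Tang, X., and Zou, D. (2026). The implicit bias of steepest descent with mini-batch stochastic gradient. arXiv:2602.11557.
- Lu, H., Karimireddy, S. P., Ponomareva, N., and Mirrokni, V. (2020). Accelerating gradient boosting machines. *AISTATS*. arXiv:1903.08708.
- Lu, H. and Mazumder, R. (2020). Randomized gradient boosting machine. *SIAM Journal on Optimization*.
- Muthukumar, V., et al. (2021). Classification vs regression in overparameterized regimes: does the loss function matter? *JMLR*.
- Rätsch, G. and Warmuth, M. (2005). Efficient margin maximizing with boosting. *JMLR*.
- Rudin, C., Daubechies, I., and Schapire, R. (2004). The dynamics of AdaBoost: cyclic behavior and convergence of margins. *JMLR*.
- Schapire, R., Freund, Y., Bartlett, P., and Lee, W. S. (1998). Boosting the margin. *Annals of Statistics*.
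- Su, W., Boyd, S., and Candès, E. (2016). A differential equation for modeling Nesterov's accelerated gradient method. *JMLR*.
- Su, Y., Li, J., and Liu, Y. (2026). When does $\ell_2$-boosting overfit benignly? arXiv:2605.06314.
- Telgarsky, M. (2013). Margins, shrinkage, and boosting. *ICML*.
- Wang, B., et al. (2022). Does momentum change the implicit regularization on separable data? *NeurIPS*.
- Welling, M. (2009). Herding dynamical weights to learn. *ICML*.
- Wu, J., Braverman, V., and Lee, J. D. (2023). Implicit bias of gradient descent for logistic regression at the edge of stability. *NeurIPS*.
- Zhang, T. and Yu, B. (2005). Boosting with early stopping: convergence and consistency. *Annals of Statistics*.

# Appendix

## A Proof of Theorem 4.1

In addition to the notation of Section 3.2, put
$$\Delta_m=z_{m+1}-z_m=\alpha_m|r_i^m|,\qquad \varepsilon_m'=y_if^{m+1}(x_i)-\bar z_m,$$
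$$V_m=\sum_{j<m}\alpha_j\|r^j\|,\qquad K=\sqrt n\,\big(4\Theta^{-2}+2\gamma^{-1}\big).$$
Both $z_m$ and $\bar z_m$ are nonnegative and nondecreasing. Also, $V_m$ is at most the sum of $z_m$ over the $n$ examples.

We first bound the perturbation in terms of the distance travelled by $\hat h$.

**Lemma A.1.** *We have*
$$\sum_{j\le m}\|e^j\|\le\frac{2V_m}{\Theta^2},\qquad |\varepsilon_m|\le\frac{KV_m}{m+2},\qquad|\varepsilon_m'|\le\frac{KV_{m+1}}{m+2}.$$
*If $\alpha_m\|r^m\|=O(1/m)$, then $\|e^m\|$, $\varepsilon_m$ and $\varepsilon'_m$ are all $O(1/m)$.*

*Proof.* By (1) and (3), $\|e^{j+1}\|\le q(\|e^j\|+\alpha_j\|r^j\|)$. Hence
$$\|e^m\|\le\sum_{j<m}q^{m-j}\alpha_j\|r^j\|.\tag{6}$$
Summing and using $q/(1-q)\le2/\Theta^2$ gives the first claim.

Steps 1 and 2 of the algorithm give
$$(m+1)(m+2)f^{m+1}=m(m+1)f^m+2(m+1)h^m+\tfrac2\gamma(m+1)\alpha_mb_1^m .$$
We telescope this identity and substitute $h^j=\hat h^j-e^j$:
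$$\varepsilon_m'=\frac{y_i}{(m+1)(m+2)}\Big[-2\sum_{j\le m}(j+1)e_i^j+\frac2\gamma\sum_{j\le m}(j+1)\alpha_jb_1^j(x_i)\Big].\tag{7}$$
The same formula holds for $\varepsilon_m$ with the last sum restricted to $j<m$. The two bounds follow from $|u_i|\le\sqrt n\|u\|$ and $\|b_1^j\|\le\|r^j\|$.

If $\alpha_m\|r^m\|=O(1/m)$, then (6) gives $\|e^m\|=O(1/m)$. Each summand in (7) is then bounded, which proves the last claim. ∎

The next two lemmas go the other way, and bound $z_m$ in terms of the perturbation.

**Lemma A.2.** *Suppose that $|\varepsilon_j|\le D$ for $j<M$, and let $T=D+3\log(M+2)$. Then*
$$z_M\le(M+2)\big(\sqrt{2\kappa T}+\kappa\big).$$

*Proof.* Let $k\le M$ be the last index with $\bar z_k\le T$. Every increment $\Delta_j$ with $j<M$ is at most $\alpha_M$. For $k<j<M$ it is at most $\alpha_M(M+2)^{-3}$. Therefore
$$z_M\le z_k+2\alpha_M=z_k+\kappa(M+2).$$

Consider the integers $l$ with $0\le l\le z_k/(2\alpha_M)$. There are at least $z_k/(2\alpha_M)$ of them, and each has $z_{k-l}\ge z_k/2$. Since $z_k\le k\alpha_M$, each also has $l\le k/2$. So the weight of $z_{k-l}$ in $\bar z_k$ is at least $1/(k+1)$, and
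$$T\ge\bar z_k\ge\frac{z_k^2}{4\alpha_M(k+1)}\ge\frac{z_k^2}{2\kappa(M+2)^2}.\qquad∎$$

**Lemma A.3.** *If $m\ge2$ and $|\varepsilon_j|\le D$ for $j\le m$, then*
$$s(\bar z_m+\varepsilon_m)\le e^{2D}\,\frac{1+64\kappa^{-1}\log m}{m^2}.$$

*Proof.* Let $k=\lceil m/2\rceil$. The indices $j\ge k$ carry at least half of the weight in $\bar z_m$. By monotonicity,
$$\bar z_m\ge\frac{z_k}2\ge\frac12\,s(\bar z_m+D)\sum_{j<k}\alpha_j\ge\frac{\kappa m^2}{32}\,s(\bar z_m+D).$$
If $\bar z_m\le2\log m$, this gives $s(\bar z_m+D)\le64\log m/(\kappa m^2)$. Otherwise $s(\bar z_m+D)\le m^{-2}$. Finally, $s(t-2D)\le e^{2D}s(t)$ for all $t$. ∎

Combining the three lemmas shows that the perturbation vanishes.

**Lemma A.4.** *For every example, $z_m=O(\log^2m)$, $\varepsilon_m=O(\log^2m/m)$ and $e^{-\bar z_m}=O(\log m/m^2)$.*

*Proof.* Let $D_M$ be the maximum of $|\varepsilon_j|$ over all $j\le M$ and all examples. Lemmas A.1 and A.2 give
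$$D_M\le Kn\Big(\sqrt{2\kappa\,(D_M+3\log(M+2))}+\kappa\Big).$$
Hence $D_M=O(\sqrt{\log M})$ and $e^{2D_m}=m^{o(1)}$.

Lemma A.3 now gives $\Delta_m\le m^{-1+o(1)}$, so $V_m\le m^{o(1)}$. By Lemma A.1, $\varepsilon_m\to0$, and in particular $D_m$ is bounded.

A second use of Lemma A.3 gives $s(\bar z_m+\varepsilon_m)=O(\log m/m^2)$. This proves the last claim and shows that $\Delta_m=O(\log m/m)$. Summation gives the first claim, and Lemma A.1 gives the second. ∎

We now use a discrete form of the classical change of variables for the radial Gelfand equation (see Joseph and Lundgren, 1973). For $m\ge1$, let $\xi_m=(\phi_m,\psi_m)$, where
$$\phi_m=\bar z_m-\log(\kappa m^2/4),\qquad\psi_m=z_m-\bar z_m-1 .$$
Define a vector field and a norm on $\mathbb R^2$ by
$$F(\phi,\psi)=(\psi,\ e^{-\phi}-1-\psi),\qquad N(\phi,\psi)=\sqrt{\phi^2+\phi\psi+\psi^2}.$$

**Lemma A.5.** *There is an absolute constant $C\ge1$ with the following property. Suppose that $|\varepsilon_m|\le1$, and put $\sigma_m=|\varepsilon_m|+m^{-1}+(\kappa m^2)^{-1}$. Then*
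$$N\Big(\xi_{m+1}-\xi_m-\frac2mF(\xi_m)\Big)\le\frac Cm\big(1+|\psi_m|+e^{-2\phi_m}\big)\sigma_m .\tag{8}$$
*If in addition $N(\xi_m)\le1$, then*
$$N(\xi_{m+1})\le\Big(1-\frac1m\Big)N(\xi_m)+\frac Cm\big(N(\xi_m)^2+\sigma_m\big).\tag{9}$$

*Proof.* The definitions give the exact identities
$$\Delta_m=\frac{2(m+2)}{m^2}\cdot\frac{e^{-\phi_m-\varepsilon_m}}{1+4e^{-\phi_m-\varepsilon_m}/(\kappa m^2)},\qquad \bar z_{m+1}-\bar z_m=\frac{2(1+\psi_m+\Delta_m)}{m+3}.$$
Up to errors of the size allowed in (8), these quantities equal $\frac2me^{-\phi_m}$ and $\frac2m(1+\psi_m)$. Together with $2\log(1+1/m)=2/m+O(m^{-2})$, this proves (8).

The linearization of $F$ at zero is $F_0(\phi,\psi)=(\psi,-\phi-\psi)$. Direct expansion gives
$$N(\xi+\tau F_0\xi)^2=(1-\tau+\tau^2)N(\xi)^2.$$
For $\tau=2/m$ we have $\sqrt{1-\tau+\tau^2}\le1-1/m+2/m^2$. On the set $N\le1$ we also have $F(\xi)-F_0\xi=O(N(\xi)^2)$. So (9) follows from (8), after enlarging $C$. ∎

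*Proof of Theorem 4.1.* By Lemma A.4, $\psi_m=O(\log^2m)$ and $e^{-\phi_m}=O(\log m)$. So the right side of (8) is $O(\log^4m/m^2)$, and $\xi_{m+1}-\xi_m=O(\log^2m/m)$.

The function $H=e^{-\phi}+\phi-1+\psi^2/2$ has compact sublevel sets and satisfies $\nabla H\cdot F=-\psi^2$. Taylor's formula gives
$$H(\xi_{m+1})\le H(\xi_m)+O(\log^6m/m^2).$$
The errors are summable, so $\xi_m$ stays in a compact set.

On that set, $H$ is comparable to $N^2$, and $\phi(1-e^{-\phi})$ is comparable to $\phi^2$. Let $\tilde H=H+\nu\phi\psi$. Then
$$\nabla\tilde H\cdot F=-(1-\nu)\psi^2-\nu\phi(1-e^{-\phi})-\nu\phi\psi .$$
For small $\nu>0$, it follows that $\tilde H$ is comparable to $N^2$ on this set, and that $\nabla\tilde H\cdot F\le-c\tilde H$ there for some $c>0$. Therefore
$$\tilde H(\xi_{m+1})\le(1-2c/m)\,\tilde H(\xi_m)+O(m^{-3/2}),$$
and $N(\xi_m)=O(m^{-c'})$ for some $c'>0$.

It follows that $\Delta_m=(2+o(1))/m$ for every example. By Lemma A.1, both $\varepsilon_m$ and $\varepsilon_m'$ are $O(1/m)$. Inequality (9) now reads
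$$m\,N(\xi_{m+1})\le\big(1+O(m^{-1-c'})\big)(m-1)N(\xi_m)+O(1/m).$$
The leading factors have a convergent product, so $N(\xi_m)=O(\log m/m)$. The theorem follows from
$$y_if^{m+1}(x_i)=\log(\kappa m^2/4)+\phi_m+\varepsilon_m'.\qquad∎$$

## B Proof of Theorem 4.2

Convergence to $y$ is contained in Theorem 4.1. Since $\|\cdot\|_{\mathcal B}$ is a norm,
$$W(f^m)\ge\|f^m\|_{\mathcal B}=(\Lambda+o(1))\,2\log m .$$

For the upper bound, rescale the corrected residual and its fit:
$$w^m=\tfrac m2\alpha_mc^m,\qquad\tilde b^m=\tfrac m2\alpha_mb_2^m,\qquad d^m=w^m-\tilde b^m=\tfrac m2e^{m+1}.$$
Then $\tilde b^m$ is a best fit to $w^m$. Appendix A shows that $\frac m2\alpha_mr^m\to y$ and $\|e^m\|=O(1/m)$. By (1), the sequence $w^m$ is bounded and
$$w^m=d^{m-1}+y+o(1).$$
This recursion resembles herding (Welling, 2009) with target $y$.

By (3), $\|d^m\|^2=\|w^m\|^2-\|\tilde b^m\|^2$ and $\langle w^m,y\rangle\le\Lambda\|\tilde b^m\|$. Hence
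$$\begin{aligned}\|d^m\|^2-\|d^{m-1}\|^2&=2\langle w^m,y\rangle-1-\|\tilde b^m\|^2+o(1)\\&\le\Lambda^2-1-\big(\|\tilde b^m\|-\Lambda\big)^2+o(1).\end{aligned}$$
Divide by $m$ and sum over $2\le m\le M$. Summation by parts bounds the left side below by $-\|d^1\|^2/2$. Thus
$$\sum_{m=2}^M\frac{(\|\tilde b^m\|-\Lambda)^2}{m}\le(\Lambda^2-1+o(1))\log M .$$
The Cauchy–Schwarz inequality now gives
$$W(h^{M+1})=O(1)+\sum_{m=2}^M\frac{2\|\tilde b^m\|}m\le\big(\Lambda+\sqrt{\Lambda^2-1}+o(1)\big)\,2\log M .$$

Finally, $W(h^m)$ is nondecreasing, and
$$W(f^{m+1})=(1-\theta_m)W(f^m)+\theta_mW(h^m)+\eta\|b_1^m\|.\tag{10}$$
Since $\|b_1^m\|\le\|r^m\|=O(m^{-2})$, we get $W(f^m)\le W(h^m)+O(1)$. The margin bounds follow because $\min_iy_if^m(x_i)\sim2\log m$. ∎

## C Proof of Theorem 4.3

The function $a$ is the unique solution of the Volterra equation on the left below, and we define $\zeta$ by the formula on the right:
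$$a(t)=\int_0^t\frac\tau2\Big(1-\frac{\tau^2}{t^2}\Big)s(a(\tau))\,d\tau,\qquad\zeta(t)=\int_0^t\frac\tau2\,s(a(\tau))\,d\tau .\tag{11}$$
Then $a$ is increasing and $\zeta=a+ta'/2$. Put
$$\xi(t)=\big(a(t)-\log(t^2/4),\ \zeta(t)-a(t)-1\big).$$

**Lemma C.1.** *$\xi(t)\to0$ as $t\to\infty$. In particular, $a'(t)$ and $(t+2)s(a(t))$ are bounded.*

*Proof.* Monotonicity and (11) give $a(t)\ge s(a(t))\,t^2/8$. Splitting according to whether $a(t)\le2\log t$, we get $e^{-a(t)}=O(\log t/t^2)$. Hence $\zeta(t)=O(\log^2t)$, and differentiation gives
$$t\,\xi'=2F(\xi)+\Big(0,\ \tfrac{t^2}2\big(s(a)-e^{-a}\big)\Big)=2F(\xi)+O(\log^2t/t^2).$$
It follows that $\frac{d}{dt}H(\xi)\le O(\log^4t/t^3)$, so $\xi$ is bounded for $t\ge2$. With $\tilde H$ chosen as in Appendix A,
$$\frac d{dt}\tilde H(\xi)\le-\frac{2c}t\,\tilde H(\xi)+O(t^{-2}).$$
Thus $\xi\to0$. ∎

**Lemma C.2.** *For every $\lambda\in(0,1)$ there is $\delta_1\in(0,1)$ with the following property. If $\sqrt\kappa\le\delta_1$ and $|\varepsilon_j|\le\delta_1$ for all $j<m$, then the solution of (2) satisfies $|\bar z_m-a(\sqrt\kappa\,m)|\le\lambda/2$.*

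*Proof.* Let $\nu=\min\{\lambda/6,\,1/(4C)\}$, with $C$ from Lemma A.5. Choose $T\ge1$ such that $C/T^2\le\nu/4$ and $N(\xi(t))\le\nu/2$ for all $t\ge T$.

First let $\sqrt\kappa\,m\le T+1$. Exchanging the order of summation gives
$$\bar z_m=\sum_{j<m}\alpha_j\Big(1-\frac{(j+1)(j+2)}{(m+1)(m+2)}\Big)s(\bar z_j+\varepsilon_j).$$
Each coefficient differs by $O(\kappa)$ from $\frac{\kappa j}2(1-j^2/m^2)$. The latter is the coefficient in the Riemann sum of mesh $\sqrt\kappa$ for $a(\sqrt\kappa\,m)$ in (11).

The integrands in (11) are Lipschitz in $\tau$, uniformly for $t\le T+1$. Moreover, $s$ is Lipschitz and $\sum_{j<m}\alpha_j$ is bounded in terms of $T$. The discrete Gronwall inequality therefore bounds $|\bar z_m-a(\sqrt\kappa\,m)|$, and substitution in (2) bounds the error in $z_m$:
$$|\bar z_m-a(\sqrt\kappa\,m)|+|z_m-\zeta(\sqrt\kappa\,m)|\le C_T\,\delta_1 .$$
For small $\delta_1$ this proves the claim in this range. It also gives $N(\xi_{m_0})\le\nu$ at $m_0=\lceil T/\sqrt\kappa\rceil$.

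Now let $m>m_0$. For $m_0\le j<m$ and small $\delta_1$,
$$C(\nu^2+\sigma_j)\le\nu/2+2C\delta_1\le\nu .$$
So (9) preserves the bound $N(\xi_j)\le\nu$ up to $j=m$. Since $|\phi|\le2N(\phi,\psi)$, we conclude that $|\bar z_m-a(\sqrt\kappa\,m)|\le3\nu\le\lambda/2$. ∎

*Proof of Theorem 4.3.* Condition (4) gives $\sqrt\kappa\le\delta$ and $K\sqrt\kappa\le4\delta$. Take $\delta\le\delta_1$. We show by induction that $|\varepsilon_m|\le\delta_1$ for all $m$ and all examples.

Suppose this holds for all $j<m$. By Lemmas C.1 and C.2, for $j<m$,
$$\Delta_j\le e^2\alpha_j\,s(a(\sqrt\kappa\,j))\le C_0\sqrt\kappa,$$
where $C_0$ is absolute. Hence $V_m\le C_0\sqrt\kappa\,m$, and Lemma A.1 gives $|\varepsilon_m|\le4C_0\delta$. This closes the induction once $4C_0\delta\le\delta_1$.

In the same way, $|\varepsilon'_m|\le4C_0\delta$. Therefore
$$|y_if^{m+1}(x_i)-a(\sqrt\kappa\,(m+1))|\le\lambda/2+4C_0\delta+\delta\sup a',$$
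which is at most $\lambda$ for small $\delta$. The claim for $f^0=0$ is immediate. ∎

## D Proof of Theorem 4.4

For small $\gamma$, step 1 essentially shrinks the ensemble by $1-\theta_m$, as in the relaxed greedy algorithm of Barron et al. (2008). Below, $m\le M$, and implied constants do not depend on $M$ or $\gamma$.

By (1) and Lemma A.1,
$$\|h^m\|\le W(h^m)\le(1+2\Theta^{-2})V_m=O(\gamma M^2)=O(1/M).$$
Write $\bar L=L/n$ and $\beta_m=\|b_1^m\|\le1$. Choose $u$ with $y_iu_i\ge1$ for all $i$ and $\|u\|_{\mathcal B}=1/\rho$.

The second derivative of the logistic loss is at most $1/4$, and it is also at most the loss itself. The first bound and $\eta\le4$ show that $L\le L(g^m)$ along step 2. Using both bounds and (3),
$$\bar L(f^{m+1})\le\bar L(g^m)-\eta(1-\delta_m)\beta_m^2,\qquad\delta_m=\tfrac\eta2\min\{\tfrac14,L(g^m)\}\le\tfrac12 .$$
For any $t>0$, convexity gives
$$\bar L(g^m)\le(1-\theta_m)\bar L(f^m)+\theta_m\bar L(tu)+\theta_m\langle r^m,tu-h^m\rangle.$$
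Combining these inequalities with (3),
$$\bar L(f^{m+1})\le(1-\theta_m)\bar L(f^m)+\theta_m\big(e^{-t}+O(1/M)\big)+\frac{\theta_mt\beta_m}\rho-\eta(1-\delta_m)\beta_m^2 .\tag{12}$$

**The margins.** Take $t=\log(m+2)$ in (12). The last two terms total at most $\theta_m^2t^2/(2\eta\rho^2)$. Multiplying by $(m+1)(m+2)$ and summing gives $\bar L(f^m)=O(\log^2(m+1)/m)$. Hence
$$\min_iy_if^m(x_i)\ge\log m-O(\log\log m).\tag{13}$$
By convexity, $L(g^m)$ and $\delta_m$ also tend to zero as $m\to\infty$, uniformly in $M$.

**The weight.** Now take $t=\log M$ in (12), and put $\omega_m=\eta\rho\beta_m/(\theta_mt)$. The same summation, together with $\bar L\ge0$, gives
$$\sum_{m<M}\frac{m+1}{m+2}\big((1-\delta_m)\omega_m^2-\omega_m\big)\le O(M/t^2).$$
Write $\operatorname{avg}$ for the average over $m<M$. The last display first shows that $\operatorname{avg}\omega^2=O(1)$. Since $\delta_m\to0$ and any fixed number of initial terms is negligible, it then gives
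$$\operatorname{avg}\omega^2\le\operatorname{avg}\omega+o(1).\tag{14}$$

Define $U_0=0$ and $(m+2)U_{m+1}=mU_m+2t\omega_m/\rho$. By (10), $W(f^m)=U_m+O(1/M)$. No normalized margin exceeds $\rho$, so (13) gives $\rho U_m\ge\log m-O(\log\log m)$. Summing the recursion for $U_m$,
$$\frac{2t}\rho\sum_{m<M}\omega_m=(M+1)U_M+\sum_{m<M}U_m\ge(2-o(1))\frac{Mt}\rho .$$
Thus $\operatorname{avg}\omega\ge1-o(1)$, and (14) implies $\operatorname{avg}(\omega-1)^2\to0$. Therefore
$$U_M=\frac t\rho\sum_{m<M}\frac{2(m+1)}{M(M+1)}\,\omega_m=(1+o(1))\frac{\log M}\rho .$$
Together with (13), this proves $\operatorname{mar}(f^M)\to\rho$. ∎

## E Remaining Proofs for Section 5

*Rest of the proof of Theorem 5.1.* The ensemble $S(v)=\sum_jv^{(j)}$ has weight 5 and satisfies $yS\ge1$. Hence $\rho\ge1/5$.

Consider a nonzero vector of the form $r_i=R(v_i)$. Let $\bar r$ be its mean and $\|R\|_\infty$ the maximum of $|R|$ over the twelve possible values of $v$. The best stump for a given split has squared norm $\bar r^2$ plus a *gain*, and a best fit maximizes this gain.

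A split on $t$ with $k$ points on the left has gain $D_k^2/(k(n-k))$, where $D_k=\sum_{\text{left}}(r_i-\bar r)$. We always have $|D_k|\le2\min(k,n-k)\|R\|_\infty$. The $v_i$ remain i.i.d. after sorting by $t$. So the law of large numbers for the twelve pattern counts gives $\max_k|D_k|\le o_P(n)\|R\|_\infty$, simultaneously for all $R$. Multiplying the two bounds shows that
$$\text{every split on }t\text{ has gain at most }o_P(1)\,\|R\|_\infty^2 .\tag{15}$$

Suppose now that $R(v)$ has the sign of the label of $v$. With high probability, every pattern has frequency close to or above $1/14$, and the sample mean $\bar S$ is close to zero. Then
$$\sum_{j=1}^5\operatorname{Cov}_n(r,v^{(j)})=\langle r,S\rangle-\bar r\bar S\ge(1-|\bar S|)\,\frac1n\sum_i|r_i|\ge\frac{\|R\|_\infty}{15}.$$
The gain of bit $j$ is $\operatorname{Cov}_n(r,v^{(j)})^2/\operatorname{Var}_n(v^{(j)})$. So some bit has gain at least $\|R\|_\infty^2/75^2$, and by (15) every best fit to $r$ splits on a bit.

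The pseudo-residual of any function of $v$ has this form. By induction, GBM never splits on $t$. For $\eta\le4$, each step lowers $L/n$ by at least $\eta\Theta^2\|r\|^2/2$. So the pseudo-residuals tend to zero, and all training margins tend to infinity. All twelve patterns occur in the sample, which proves part 1.

Finally, take $R(yP_J)=y$ for $J\ne0$, and $R(yP_0)=-y/2$. Then
$$\mathbb E[R]=0,\qquad\mathbb E[Rv]=0,\qquad\mathbb E[Ry]=4/7 .$$
By (15) and the law of large numbers, a best fit $b$ to this $r$ has $\|b\|=o_P(1)$. By (3), $\Lambda\|b\|\ge\langle r,y\rangle=4/7+o_P(1)$. Hence $\Lambda\to\infty$ in probability. ∎

*Proof of Theorem 5.2.* Let $|\cdot|$ be the unnormalized Euclidean norm. Write the design matrix as $[X_1,G]$, where $G$ is an $n\times(n-1)$ Gaussian matrix.

If $f$ is a multiple of the first coordinate, its pseudo-residual $r$ is a positive combination of the two vectors $(y_i\mathbf 1\{\chi_i=1\})_i$ and $(y_i\mathbf 1\{\chi_i=2\})_i$. With high probability, both values of $\chi$ occur at least $n/3$ times, and then $\cos(r,X_1)\ge1/6$.

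Also with high probability, every column of $G$ has squared length at least $n/2$, and its projection on the plane of these two vectors has squared length at most $6\log n$. For large $n$, every best fit to $r$ is then a positive multiple of the first coordinate. By induction, the same is true of every GBM iterate with $m\ge1$, so its test error is zero.

By Theorem 4.1, the coefficient vector of AGBM divided by $2\log m$ converges to the unique solution $(\beta_1,\beta')$ of
$$y=\beta_1X_1+G\beta'.$$
The test margin of this limit has the law of $\beta_1\chi+|\beta'|Z$, with $Z$ standard normal. It has no atom at zero, so the test error converges. It remains to show that $\beta_1/|\beta'|\to0$ in probability.

Condition on $y$ and $X_1$, and project the equation onto $X_1^\perp$. This gives $y^\perp=G^\perp\beta'$, where $G^\perp$ is a square Gaussian matrix and $|y^\perp|^2/n\to1/10$ in probability.

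The length of the first column of $(G^\perp)^{-1}$ is the reciprocal of the distance from the first row of $G^\perp$ to the span of the other rows. That distance has the law of $|Z|$. By rotation invariance, $|\beta'|$ has the law of $|y^\perp|/|Z|$, so $|\beta'|\to\infty$ in probability.

The component of the equation along $X_1$ involves a Gaussian row that is independent of $G^\perp$. Since $|X_1|\ge|y|=\sqrt n$, it yields
$$|\beta_1|\le1+\frac{|\beta'|\,|Z'|}{\sqrt n},$$
with $Z'$ standard normal. Hence $\beta_1/|\beta'|\to0$ in probability, and the limiting test error tends to $1/2$. ∎
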